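# Mesh Dependence of the Generalized Davidson Algorithm with a Consistent Shifted Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consistency and stability do not make the generalized Davidson algorithm mesh-independent when the preconditioner has the customary shifted form $M-\lambda_kI$. We discretize $-\Delta+q$ on the unit cube, with Lipschitz $q$ and Dirichlet conditions, by central differences of order four or higher, and let $M$ be the second-order discretization. The initial function is smooth and satisfies the boundary condition, its Rayleigh quotient is below the second eigenvalue, and its Laplacian does not vanish identically on the boundary. We prove that the unrestarted iteration, in exact arithmetic, needs $\Theta(1/h)$ steps to meet any fixed, sufficiently small tolerance. We also show that for any symmetric matrix, and any start with Rayleigh quotient strictly between its two smallest eigenvalues, every strictly decreasing convergence history of full length is produced by some $M$ arbitrarily close to that matrix.

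*Keywords:* Generalized Davidson Algorithm; Mesh Independence; Stagnation; Lower Bounds

## 1. Introduction

The aim of this paper is to locate a limit of the mesh-independence theory for the generalized Davidson algorithm. An iteration is mesh-independent if the number of steps needed to meet a given tolerance does not change as the mesh width $h$ tends to zero [Allgower et al., 1986]. Kelley et al. [2020] proved a result of this kind for a fixed preconditioner, under consistency and stability assumptions. Their algorithm also admits preconditioners that approximate $A-\lambda_kI$ and change with the Ritz value $\lambda_k$. The standard choice, from [Davidson, 1975, Morgan and Scott, 1986], is
$$M_k=M-\lambda_kI,\qquad M\approx A. \tag{1}$$
We show that for (1) those assumptions do not even keep the iteration count bounded.

Algorithm 1 states the method for the smallest eigenvalue of a real symmetric matrix. Arithmetic and linear solves are exact throughout, and there are no restarts.

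**Algorithm 1** (Generalized Davidson). Given a unit vector $u_0$, set $V_0=\operatorname{span}(u_0)$, $\lambda_0=(Au_0,u_0)$ and $r_0=(A-\lambda_0)u_0$. For $k=0,1,\dots$, while $\|r_k\|>\tau\|r_0\|$:

1. Solve $M_kt_k=r_k$ and set $V_{k+1}=V_k+\operatorname{span}(t_k)$.
2. Let $\lambda_{k+1}$ be the smallest Ritz value of $A$ on $V_{k+1}$, with unit Ritz vector $u_{k+1}$.
3. Set $r_{k+1}=(A-\lambda_{k+1})u_{k+1}$.

We write $K^h(\tau)$ for the index at termination. The iteration *breaks down* if $M_k$ is singular or $t_k\in V_k$.

In our main example a high-order difference scheme is preconditioned by the second-order scheme, a device familiar from linear equations [Orszag, 1980]. Under Assumption 2.1 on the initial function, the discrete iteration never breaks down on fine meshes, and its asymptotic convergence factor is bounded away from one independently of $h$. Nevertheless $K^h(\tau)$ has exact order $1/h$ for each small fixed $\tau$. This is the order of the classical bound for the Lanczos method with no preconditioner.

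### 1.1. Earlier Results on Mesh Independence and Stagnation

Let $\mathcal A:X\to Y$ be an operator with preconditioner $\mathcal P$, where $X\subset Y\subset H$ and $H$ is a Hilbert space. Let $A^h,P^h$ be their discretizations, and let $E^h$ map $Y$ into the discrete space. The hypotheses on the discretization in [Kelley et al., 2020] are as follows.

**Assumption 1.1.**

1. *Consistency. For $w\in X$ and $u,v\in Y$, as $h\to0$,*
$$\|A^hE^hw-E^h\mathcal Aw\|\to0,\quad (E^hu,E^hv)\to(u,v)_H,\quad \|A^h((P^h)^{-1}E^hu-E^h\mathcal P^{-1}u)\|\to0 .$$
2. *Stability. The matrices $(P^h)^{-1}A^h$, $A^h(P^h)^{-1}$, $(A^h)^{-1}$ and $(P^h)^{-1}$ are bounded uniformly for small $h$.*

If also the Ritz values are simple and the residuals are nonzero, their theorem says that finitely many discrete steps converge to those of the infinite-dimensional iteration. The proof normalizes the new basis vector of that iteration, and so tacitly assumes that it does not break down.

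If $M$ in (1) is itself a consistent discretization of $\mathcal A$, the infinite-dimensional iteration has $t_0=u_0$ and breaks down at once. This failure of the exact preconditioner is well known. It motivated the corrections in [Olsen et al., 1990, Stathopoulos et al., 1995, Sleijpen and van der Vorst, 2000], and Notay [2005] compares the corrected and uncorrected methods. It does not tell us how many steps an inexact $M$ needs, because an arbitrarily small new direction enlarges the subspace as much as a large one. We know of no earlier determination of this count under mesh refinement.

Positive definite preconditioners behave differently [Crouzeix et al., 1994, Oliveira, 1999]. For our matrices and the unshifted choice $M_k=M$, the bounds of Knyazev and Neymeyr [2003] give geometric convergence of the Ritz values, uniformly in $h$. The loss of mesh independence is therefore caused by the shift.

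In § 2 we state and prove the main theorem. In § 3 we work out a one-dimensional case and construct preconditioners with arbitrary convergence histories.

## 2. Mesh Dependence Theorem for the Generalized Davidson Algorithm

Let $\Omega=(0,1)^d$, and let $\mathcal A=-\Delta+q$ with Dirichlet conditions and real Lipschitz $q$. Adding a constant to $q$ does not change the subspaces or residuals below, so we take $q\ge0$. Let $\Lambda_1<\Lambda_2$ be the two smallest eigenvalues of $\mathcal A$.

We use the uniform grid with $h=1/(N+1)$ and the scalar product $(u,v)=h^d\sum u(x)v(x)$ over interior nodes. Let $L_i$ be the three-point approximation of $-\partial_i^2$, let $L=\sum_iL_i$, and let $Q$ be multiplication by the nodal values of $q$. Fix $p\ge2$ and set
$$M=L+Q,\qquad A=M+D,\qquad D=h^{-2}\sum_{i=1}^d\sum_{j=2}^pc_j(h^2L_i)^j,\qquad c_j=\frac{2}{j^2\binom{2j}{j}}. \tag{2}$$
Thus $A$ is the central difference scheme of order $2p$, with odd reflection at the boundary. We omit the superscript $h$ on matrices and iterates.

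**Assumption 2.1.** *The vector $u_0$ consists of the normalized nodal values of a function $v_0\in C^\infty(\overline\Omega)$ such that*

1. *$v_0=0$ on $\partial\Omega$, and $\Delta v_0$ does not vanish identically on $\partial\Omega$;*
2. *the Rayleigh quotient of $v_0$ is less than $\Lambda_2$.*

The condition on $\Delta v_0$ holds on an open dense set of smooth functions with zero boundary values. It holds for $\prod_ix_i(1-x_i)$, and for functions arbitrarily close to the ground state in $H^1_0$.

Let $\lambda^*<\lambda^{**}$ be the two smallest eigenvalues of $A$, let $u^*$ be a unit eigenvector for $\lambda^*$, and put $\delta_k=\lambda_k-\lambda^*$.

**Theorem 2.1.** *Let Assumption 2.1 hold, and run Algorithm 1 with (1), (2) and $\tau=0$. There are $c,C>0$, depending only on $d,p,q,v_0$, such that the following hold for all sufficiently small $h$.*

1. *As long as $r_k\ne0$ there is no breakdown, and*
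$$\delta_{k+1}\le\Big(1-\frac{c\,h^2}{\delta_k+h^2}\Big)\delta_k .$$
2. *For $0\le k\le c/h$,*
$$c\,kh\le\lambda_0-\lambda_k\le C\,kh\le\delta_0/2 .$$
3. *For $0<\epsilon<1$ there is $k\le C(h^{-1}+\log\epsilon^{-1})$ with $\delta_k\le\epsilon\delta_0$.*

**Corollary 2.1.** *Under the same assumptions there are $c,C,\tau_0>0$ such that, for all sufficiently small $h$ and all $0<\tau\le\tau_0$,*
$$c\,h^{-1}\le K^h(\tau)\le C\,(h^{-1}+\log\tau^{-1}).$$

### 2.1. Consistency and Stability

From now on $h$ is small. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $d,p,q,v_0$. For symmetric matrices they refer to quadratic forms. We write $|v|_1=\|L^{1/2}v\|$ and use the same notation for the induced operator norm.

The vectors $\prod_i\sqrt2\sin(\pi n_ix_i)$, $n\in\{1,\dots,N\}^d$, form an orthonormal basis in which $L_i$ has eigenvalues $h^{-2}y_i$, where
$$y_i=4\sin^2(\theta_i/2),\qquad\theta_i=\pi n_ih .$$
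The eigenvalues of $L$ are $L(n)\asymp|n|^2$, and
$$D\asymp h^2L^2,\qquad c_0h^2I\le D\lesssim L,\qquad A\asymp M\asymp L \tag{3}$$
for a constant $c_0>0$. The discrete product rule gives $|Q|_1\lesssim1$.

It is classical that the two smallest eigenvalues of $M$ tend to $\Lambda_1,\Lambda_2$. Their unit eigenvectors satisfy $\|Lv\|\lesssim1$, so $(Dv,v)\lesssim h^2$. By the min-max principle $\lambda^*\to\Lambda_1$ and $\lambda^{**}\to\Lambda_2$.

The function $v_0$ is not an eigenfunction, because the Laplacian of a smooth eigenfunction vanishes on $\partial\Omega$. Hence $\lambda_0$ has a limit in $(\Lambda_1,\Lambda_2)$, and
$$\delta_0\asymp1,\qquad\|Lu_0\|\lesssim1,\qquad\|r_0\|\asymp1 .$$
Moreover, for a constant $c>0$,
$$M\le A'\le A\ \Longrightarrow\ A'\text{ has one eigenvalue}\le\lambda^*\text{ and all others}\ge\lambda_0+c. \tag{4}$$

For $\lambda^*<\lambda\le\lambda_0$ and $0\le s\le1$ we may therefore define $R_s(\lambda)=(M+sD-\lambda)^{-1}$. From (4) and $\|Lx\|\le\|(L+sD)x\|$ we get
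$$\|R_s(\lambda)\|+\|LR_s(\lambda)\|\lesssim(\lambda-\lambda^*)^{-1}. \tag{5}$$

The next lemma places the example in the setting of § 1.1. It is not used in the proof of the theorem.

**Lemma 2.1.** *Let $H=L^2(\Omega)$, $Y=C(\overline\Omega)$ and $X=\{w\in H_0^1:\Delta w\in Y\}$, and let $E^h$ be nodal evaluation. For $\lambda\in(\Lambda_1,\Lambda_2)$, Assumption 1.1 holds with $\mathcal P=\mathcal A-\lambda$ and $P^h=M-\lambda$. The stability bounds are uniform on compact subsets of $(\Lambda_1,\Lambda_2)$.*

*Proof.* Stability follows as in (5), together with transposition. Convergence of scalar products is convergence of Riemann sums.

The first consistency condition holds for sine polynomials, for both $A$ and $M$. By elliptic regularity, the odd periodic extension of $w\in X$ lies in $W^{2,s}$ for every finite $s$. Fix $s>\max(d,2)$. The Fejér means of $w$ converge in $W^{2,s}$, and the Bramble–Hilbert lemma gives $\|AE^hw\|+\|ME^hw\|\lesssim\|w\|_{W^{2,s}}$. Since $\|E^h\mathcal Aw\|\to\|\mathcal Aw\|_{L^2}$ on $X$, the condition extends to all of $X$.

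For the last condition put $w=\mathcal P^{-1}u$. The vector to be estimated is $A(M-\lambda)^{-1}(E^h\mathcal Aw-ME^hw)$, which tends to zero. ∎

### 2.2. The Upper Bound

Define
$$B(\lambda)=R_0(\lambda)-R_1(\lambda)=\int_0^1R_s(\lambda)\,D\,R_s(\lambda)\,ds. \tag{6}$$
This matrix is positive definite, although $M-\lambda$ is not. If $r_k\ne0$, then $\lambda^*<\lambda_k\le\lambda_0$ and
$$t_k-u_k=B(\lambda_k)r_k=R_0(\lambda_k)Du_k. \tag{7}$$
Since $r_k\perp V_k$, we have
$$\rho_k^2:=(r_k,t_k)=(r_k,B(\lambda_k)r_k)>0 .$$
It follows that $t_k\notin V_k$ and $\lambda_{k+1}<\lambda_k$, so there is no breakdown. Also
$$(r_k,B(\lambda_j)r_j)=0\qquad(j<k). \tag{8}$$

**Lemma 2.2.** *Let $\lambda^*<\lambda'\le\lambda\le\lambda_0$ and $\delta=\lambda-\lambda^*$. Then*
$$B(\lambda)\le e^{C(\lambda-\lambda')/\delta}B(\lambda'), \tag{9}$$
*and, for all $x$,*
$$(x,B(\lambda)x)\gtrsim\frac{h^2\,(x,u^*)^2}{\delta(\delta+h^2)}. \tag{10}$$

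*Proof.* By (3) and (5), $\|D^{1/2}R_s(\lambda)D^{-1/2}\|\lesssim1/\delta$. The identity $R_s(\lambda)=(I+(\lambda-\lambda')R_s(\lambda))R_s(\lambda')$ then gives
$$\|D^{1/2}R_s(\lambda)x\|\le(1+C(\lambda-\lambda')/\delta)\,\|D^{1/2}R_s(\lambda')x\| .$$
Squaring and integrating in $s$ proves (9).

Let $A'=A-c_0h^2I$, so that $M\le A'\le A$. By (4), the integral formula in (6) applies to the segment from $M$ to $A'$. It shows that $R_0(\lambda)\ge(A'-\lambda)^{-1}$. Therefore
$$B(\lambda)\ge c_0h^2(A'-\lambda)^{-1}(A-\lambda)^{-1}.$$
The right side is a positive definite function of $A$, and its eigenvalue at $u^*$ is $c_0h^2/(\delta(\delta+c_0h^2))$. This proves (10). ∎

**Lemma 2.3.** *If $r_k\ne0$, then $\lambda_k-\lambda_{k+1}\gtrsim\rho_k^2$.*

*Proof.* We drop the index $k$. Let $(\mu,\chi)$ be the lowest eigenpair of $M$, with $\|\chi\|=1$. By (3) and (4),
$$R_0=R^+-\frac{(\cdot,\chi)\chi}{\lambda-\mu},\qquad0\le R^+\lesssim L^{-1}.$$
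Since $\mu\le\lambda^*-c_0h^2$,
$$(D\chi,\chi)\lesssim h^2\lesssim\lambda-\mu,\qquad(Du,u)=\lambda-(Mu,u)\le\lambda-\mu. \tag{11}$$
We claim that
$$\rho^2\lesssim1,\qquad|(t,u)|\lesssim1,\qquad(Dt,t)\lesssim\rho^2. \tag{12}$$

First, $\rho^2\le(r,R^+r)\lesssim|u|_1^2\lesssim1$. Second, $(t,u)=1+(R_0Du,u)$. Here $|(R^+Du,u)|\lesssim1$, and $|(Du,\chi)|\lesssim\lambda-\mu$ by (11) and the Cauchy–Schwarz inequality. Third, (3) and (11) give $\|D^{1/2}R_0D^{1/2}\|\lesssim1$. Since $R_0=(I+sR_0D)R_s$, we get $\|D^{1/2}t\|\lesssim\|D^{1/2}R_sr\|$. Squaring and integrating in $s$ completes the proof of (12).

Let $w=t-(t,u)u$. Then $(r,w)=\rho^2$ and
$$((A-\lambda)w,w)=\rho^2+(Dt,t)-2(t,u)\rho^2\le C\rho^2 .$$
In the orthonormal basis $u,\ w/\|w\|$, the compression of $A-\lambda$ is
$$\begin{pmatrix}0&\beta\\ \beta&\alpha\end{pmatrix},\qquad\beta=\rho^2/\|w\|,\quad\alpha\le C\beta^2/\rho^2 .$$
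Write its eigenvalues as $-\eta<0$ and $\alpha+\eta$. Then $\eta(\alpha+\eta)=\beta^2$ and $\lambda_k-\lambda_{k+1}\ge\eta$.

If $\eta\le\alpha$, then $\eta\ge\beta^2/(2\alpha)\gtrsim\rho^2$. Otherwise interlacing gives $2\eta>\alpha+\eta\ge\lambda^{**}-\lambda\gtrsim1\gtrsim\rho^2$. ∎

*Proof of parts 1 and 3 of Theorem 2.1.* We have $(u_j,u^*)^2\ge(\lambda^{**}-\lambda_0)/(\lambda^{**}-\lambda^*)\gtrsim1$. Choose the signs of the $u_j$ so that
$$-(r_j,u^*)=\delta_j(u_j,u^*)\gtrsim\delta_j. \tag{13}$$
Then (10) yields
$$\rho_j^2\gtrsim h^2\delta_j/(\delta_j+h^2), \tag{14}$$
and part 1 follows from Lemma 2.3.

For part 3, fix $a$ with $\delta=\delta_a>0$. Let $a,\dots,a+m-1$ be the indices $j\ge a$ with $\delta_j>\delta/2$. Put
$$x_j=\sum_{i=j}^{a+m-1}\rho_i^{-2}r_i,\qquad S=\sum_{i=a}^{a+m-1}\rho_i^{-2}.$$
By (8),
$$(x_j,B(\lambda_j)x_j)=\rho_j^{-2}+(x_{j+1},B(\lambda_j)x_{j+1}).$$
Apply (9) to the last term and iterate. The exponents have a bounded sum, so $(x_a,B(\lambda_a)x_a)\lesssim S$. On the other hand, $|(x_a,u^*)|\gtrsim\delta S$ by (13). Thus (10) gives
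$$S\lesssim\frac{\delta+h^2}{h^2\delta}.$$

Lemma 2.3 gives $\sum\rho_i^2\lesssim\delta$ over the same indices. By the Cauchy–Schwarz inequality,
$$m^2\le S\sum\rho_i^2\lesssim1+\delta/h^2 .$$
Halving an error $\delta$ therefore takes $O(1+\sqrt\delta/h)$ steps. Summing over $\lceil\log_2\epsilon^{-1}\rceil$ successive halvings proves part 3. ∎

### 2.3. The Search Spaces are Krylov Spaces

The changing shifts destroy the polynomial structure of the iteration. We recover it by perturbing the operator, in the spirit of [Greenbaum, 1989, Simoncini and Szyld, 2003]. What we need is a bound on the perturbation that is independent of both $h$ and the number of steps.

Let $J=[\lambda_0-\delta_0/2,\lambda_0]$ and
$$T=h^{-2}L^{-1}D\asymp L,\qquad F(\lambda)=R_0(\lambda)(\lambda-Q)T .$$
Since $R_0L=I+R_0(\lambda-Q)$, equation (7) becomes
$$t_k-u_k=h^2\,(T+F(\lambda_k))u_k. \tag{15}$$
For $\lambda\in J$ the three factors in
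$$L^{1/2}F(\lambda)L^{-1/2}=(L^{1/2}R_0L^{1/2})\,(L^{-1/2}(\lambda-Q)L^{1/2})\,(L^{-1}T)$$
are uniformly bounded. For the first we use $L\asymp M$ and (4), and for the second we transpose the bound $|Q|_1\lesssim1$. Together with $F'=R_0F+R_0T$ and (5), this gives
$$|F(\lambda)|_1+|F'(\lambda)|_1\lesssim1\quad(\lambda\in J),\qquad\|LF(\lambda_0)u_0\|\lesssim1. \tag{16}$$

**Lemma 2.4.** *Let $k\ge1$ and $\lambda_0,\dots,\lambda_{k-1}\in J$. There is a matrix $\widetilde F$ such that $|\widetilde F|_1\lesssim1$, $\widetilde Fu_0=F(\lambda_0)u_0$, and*
$$V_k=\operatorname{span}\{(T+\widetilde F)^ju_0:\ 0\le j\le k\}.$$

*Proof.* The Ritz values decrease strictly, so $u_0,\dots,u_j$ is a basis of $V_j$. Define $\widetilde Fu_j=F(\lambda_j)u_j$ for $j<k$, and let $\widetilde F$ vanish on the $L$-orthogonal complement of $V_{k-1}$. By (15), $V_{j+1}=V_j+(T+\widetilde F)V_j$ for $j<k$. It remains to bound $\widetilde F$.

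Let $v=\sum_{j<k}a_ju_j$, $z_l=\sum_{j\le l}a_ju_j$ and $\omega_m=\lambda_m-\lambda_{m+1}$. The Galerkin conditions give $(Au_i,u_j)=\lambda_{\max(i,j)}(u_i,u_j)$. Hence
$$((A-\lambda_l)z_l,z_l)=\sum_{m<l}\omega_m\|z_m\|^2,\qquad l\le k-1 .$$
The right side is nondecreasing in $l$, and $z_{k-1}=v$. Therefore
$$\sum_{m<k-1}\omega_m\|z_m\|^2\lesssim|v|_1^2,\qquad|z_l|_1\lesssim\|z_l\|+|v|_1 .$$
Since $\sum\omega_m\le\delta_0$, the Cauchy–Schwarz inequality gives $\sum_{m<k-1}\omega_m|z_m|_1\lesssim|v|_1$. Summation by parts gives
$$\widetilde Fv=F(\lambda_{k-1})v+\sum_{m<k-1}(F(\lambda_m)-F(\lambda_{m+1}))z_m .$$
By (16), $|\widetilde Fv|_1\lesssim|v|_1$. ∎

### 2.4. The Lower Bound

We first study the Krylov spaces of $T$ itself. Let $g(y)=\sum_{j=2}^pc_jy^{j-1}$ and $G=g(4)$. The eigenvalues of $T$ satisfy
$$h^2T(n)=\frac{\sum_iy_i\,g(y_i)}{\sum_iy_i}\in(0,G).$$
Thus $Z=I-2h^2T/G$ has eigenvalues $\cos\varphi(n)$ with $0<\varphi(n)<\pi$ and $\varphi(n)\lesssim h|n|$. We use the Chebyshev polynomials of the third kind,
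$$W_j(\cos\varphi)=\frac{\cos((j+\frac12)\varphi)}{\cos(\varphi/2)},\qquad W_{j+1}(z)=2zW_j(z)-W_{j-1}(z),\qquad W_{-1}=W_0=1 .$$
For $\gamma=(\gamma_0,\dots,\gamma_{k-1})$, let $|\gamma|$ be the Euclidean norm.

The next lemma is where the boundary values of $\Delta v_0$ matter. Its last step is the usual proof of a Marcinkiewicz–Zygmund sampling inequality.

**Lemma 2.5.** *If $kh$ is smaller than a suitable constant, then*
$$\Big|\sum_{j<k}\gamma_jW_j(Z)Tu_0\Big|_1\asymp h^{-1/2}|\gamma| .$$

*Proof.* **Sine coefficients.** Consider first one variable, and let $w\in C^4[0,1]$ vanish at $0$ and $1$. Let $\ell$ be the linear interpolant of $-w''$ at the endpoints. On the grid, $L_1w-\ell$ differs by $O(h^2)$ from a $C^2$ function with zero boundary values. So $L_1(L_1w-\ell)$ is bounded by $C\|w\|_{C^4}$.

The vector $L_1\ell$ equals $h^{-2}\ell(0)$ at the first node, $h^{-2}\ell(1)$ at the last, and zero elsewhere. Hence the discrete sine coefficients satisfy
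$$(h^{-2}y_1)^2\,\hat w(n_1)=-\sqrt2\,\frac{\sin\theta_1}{h}\,\big(w''(0)-(-1)^{n_1}w''(1)\big)+O(\|w\|_{C^4}). \tag{17}$$
Here $h^{-1}\sin\theta_1\ge2\min(n_1,N+1-n_1)$ and $h^{-1}\sin\theta_1\asymp n_1\cos(\theta_1/2)$. Applying the resulting upper bound in each variable in turn gives
$$|\hat u_0(n)|\lesssim\prod_in_i^{-3}\cos(\theta_i/2). \tag{18}$$

Write $n=(n_1,n')$. If $d=1$, then $n'$ is absent. After relabeling the coordinates, $\Delta v_0=\partial_1^2v_0$ is not identically zero on one of the faces $x_1=0,1$. Some sine coefficient of its restriction to that face, with fixed index $\bar n'$, is then nonzero.

Let $w(x_1)$ be the discrete sine coefficient of $v_0(x_1,\cdot)$ with index $\bar n'$. Then $\|w\|_{C^4}\lesssim1$, and $|w''(0)|+|w''(1)|\gtrsim1$ by convergence of Riemann sums. By (17) there is a constant $n_*\ge|\bar n'|$ such that
$$|\hat u_0(n_1,\bar n')|\gtrsim n_1^{-3}\cos(\theta_1/2) \tag{19}$$
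for all $n_1$ of one parity in $[n_*,N-n_*]$.

**The spectral measure.** Put $P(\varphi)=\sum_{j<k}\gamma_j\cos((j+\frac12)\varphi)$. The square of the norm in the lemma is $\int P^2d\nu$, where $\nu$ has, for each $n$, an atom at $\varphi(n)$ of mass
$$L(n)\,T(n)^2\,\hat u_0(n)^2/\cos^2(\varphi(n)/2).$$
We claim that, for a constant $m_0$, every interval $I\subset[0,\pi]$ of length between $m_0h$ and $2m_0h$ has $\nu(I)\asymp1$.

Define $\psi:[0,\pi]\to[0,\pi]$ by $G\sin^2(\psi(\theta)/2)=g(4\sin^2(\theta/2))$. Since $g(0)=0$ and $g'\asymp1$ on $[0,4]$,
$$\sin(\psi/2)\asymp\sin(\theta/2),\qquad\cos(\psi/2)\asymp\cos(\theta/2),\qquad\psi'\asymp1 .$$
Suppose that $n_1=\max_in_i$. Then
$$0\le g(y_1)-h^2T(n)\lesssim\sum_{i\ge2}y_i\lesssim h^2|n'|^2 .$$
The function $\arccos$ is Hölder continuous with exponent $1/2$, so
$$0\le\psi(\theta_1)-\varphi(n)\lesssim h|n'|. \tag{20}$$

In particular $\cos(\varphi(n)/2)\gtrsim\cos(\theta_1/2)$. By (18), the mass of the atom is $O(\prod_{i\ge2}n_i^{-6})$. For fixed $n'$, (20) allows only $O(m_0+|n'|)$ such values of $n_1$ with $\varphi(n)\in I$. Summing over $n'$, and treating the other choices of largest coordinate in the same way, gives $\nu(I)\lesssim m_0$.

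For the indices in (19), the bound (20) and $\cos(\theta_1/2)\ge h$ give $\cos(\varphi(n)/2)\lesssim\cos(\theta_1/2)$. These atoms therefore have mass $\gtrsim1$. By (20), every point of $[0,\pi]$ is within $O(h)$ of one of them. This proves the claim.

**Sampling.** Divide $[0,\pi]$ into equal intervals of length $\ell_h\in[m_0h,2m_0h]$. On each interval $I$, the function $P^2$ differs from its mean by at most $2\int_I|PP'|$. Orthogonality gives
$$\int_0^\pi P^2=\frac\pi2|\gamma|^2,\qquad2\int_0^\pi|PP'|\le\pi k|\gamma|^2 .$$
Thus $\sum_I\sup_IP^2$ and $\sum_I\inf_IP^2$ are both within $\pi k|\gamma|^2$ of $\pi|\gamma|^2/(2\ell_h)$. For small $kh$ the lemma follows. ∎

We now transfer this estimate to the Davidson spaces. Put
$$b=h^{-2}(t_0-u_0)=Tu_0+f,\qquad f=F(\lambda_0)u_0 .$$
By (16) and (14),
$$\|b\|\lesssim1,\qquad\|Lf\|\lesssim1,\qquad(r_0,b)=h^{-2}\rho_0^2\gtrsim1. \tag{21}$$

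**Lemma 2.6.** *Let $k\ge1$ and $\lambda_0,\dots,\lambda_{k-1}\in J$. If $\sigma=kh$ is smaller than a suitable constant, there is a linear map $\widetilde\Phi$ on $\mathbb R^k$ such that $V_k=\operatorname{span}(u_0)+\operatorname{range}\widetilde\Phi$ and*
$$|\widetilde\Phi\gamma|_1\asymp h^{-1/2}|\gamma|,\qquad\Big\|\widetilde\Phi\gamma-\Big(\sum_j\gamma_j\Big)b\Big\|\lesssim\sigma^{1/4}\sqrt k\,|\gamma|. \tag{22}$$

*Proof.* Take $\widetilde F$ from Lemma 2.4 and let $\widetilde Z=Z-2h^2\widetilde F/G$. Define
$$\Phi\gamma=\sum_{j<k}\gamma_jW_j(Z)b,\qquad\widetilde\Phi\gamma=\sum_{j<k}\gamma_jW_j(\widetilde Z)b .$$
Since $b=(T+\widetilde F)u_0$ and $W_j$ has degree $j$, the description of $V_k$ holds.

We first prove (22) for $\Phi$. Let $\Pi$ project onto the modes with $\varphi(n)>\pi/2$. On these modes $L(n)\gtrsim h^{-2}$ and $|W_j|\le2j+1\lesssim h^{-1}$. On the others $|W_j|\le\sqrt2$. Hence $|W_j(Z)f|_1\lesssim\|Lf\|\lesssim1$. The contribution of $f$ to $|\Phi\gamma|_1$ is thus $O(\sqrt k|\gamma|)=O(\sigma^{1/2}h^{-1/2}|\gamma|)$, and Lemma 2.5 gives $|\Phi\gamma|_1\asymp h^{-1/2}|\gamma|$.

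In particular, for $0\le j<k$,
$$\|\Pi W_j(Z)b\|\lesssim h\,|W_j(Z)b|_1\lesssim h^{1/2}\le\sigma^{1/2}.$$
On the remaining modes,
$$|W_j(\cos\varphi(n))-1|\lesssim\min(1,k\varphi(n))\lesssim(\sigma|n|)^{1/4}.$$
By (18) and (21), $\sum_n|n|^{1/2}\hat b(n)^2\lesssim1+\sum_n|n|^{9/2}\prod_in_i^{-6}\lesssim1$. Therefore $\|W_j(Z)b-b\|\lesssim\sigma^{1/4}$, which gives the second estimate in (22) for $\Phi$.

To pass to $\widetilde\Phi$, subtract the recurrences for $W_j(\widetilde Z)b$ and $W_j(Z)b$. Solving the resulting recurrence gives
$$W_j(\widetilde Z)b-W_j(Z)b=2\sum_{l=0}^{j-1}U_l(Z)(\widetilde Z-Z)W_{j-1-l}(\widetilde Z)b ,$$
where $U_l$ is the Chebyshev polynomial of the second kind. Consequently
$$(\widetilde\Phi-\Phi)\gamma=2\sum_{l=0}^{k-2}U_l(Z)(\widetilde Z-Z)\,\widetilde\Phi(\gamma_{l+1},\dots,\gamma_{k-1},0,\dots,0).$$
We have $|U_l(Z)|_1\le l+1$ and $|\widetilde Z-Z|_1\lesssim h^2$. In the operator norm from $|\cdot|$ to $|\cdot|_1$, it follows that $\|\widetilde\Phi-\Phi\|\lesssim\sigma^2\|\widetilde\Phi\|$. For small $\sigma$ this implies $\|\widetilde\Phi\|\le2\|\Phi\|$ and
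$$|(\widetilde\Phi-\Phi)\gamma|_1\lesssim\sigma^2h^{-1/2}|\gamma|=\sigma^{3/2}\sqrt k\,|\gamma| .$$
Both estimates in (22) follow. ∎

*Proof of part 2 of Theorem 2.1.* Assume that $\lambda_0,\dots,\lambda_{k-1}\in J$ and that $\sigma=kh$ is small. By (22), every $y=\widetilde\Phi\gamma$ satisfies
$$\|y\|^2\lesssim k|\gamma|^2\lesssim\sigma\,(Ay,y).$$
Write $u_k=au_0+y$ with $y$ of this form. Then $|a|\le1+\|y\|$, and
$$\lambda_k-\lambda_0=2a(r_0,y)+((A-\lambda_0)y,y)\ge-C\|y\|+(c/\sigma-C)\|y\|^2\ge-C'\sigma .$$
The constant $C'$ does not depend on $k$. If $C'\sigma\le\delta_0/2$, then $\lambda_k\in J$. Since $\delta_0\asymp1$, induction proves the upper bound in part 2 for all $k\le c/h$, with $c$ small.

For the other inequality take $y=\widetilde\Phi(1,\dots,1)$. By (21) and (22), for small $\sigma$,
$$(r_0,y)\gtrsim k,\qquad\|y\|\lesssim k,\qquad(Ay,y)\lesssim k/h .$$
For $0<\eta\le1$, the vector $v=u_0-\eta hy\in V_k$ has $\|v\|\lesssim1$ and
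$$((A-\lambda_0)v,v)\le(-c\eta+C\eta^2)\,kh .$$
A small fixed $\eta$ gives $\lambda_0-\lambda_k\gtrsim kh$. ∎

*Proof of Corollary 2.1.* The norm $\|r_k\|$ is at least the distance from $\lambda_k$ to the spectrum of $A$. For $k\le c/h$ we have $\lambda_k\in J$, so $\|r_k\|\gtrsim1\gtrsim\|r_0\|$. This gives the lower bound. For the upper bound,
$$\|r_k\|^2\le\|(A-\lambda^*)u_k\|^2\le\|A\|\,\delta_k\lesssim h^{-2}\delta_k .$$
Apply part 3 with $\epsilon$ a small multiple of $h^2\tau^2$, and use $\log h^{-1}\le h^{-1}$. ∎

During the first $c/h$ steps the shifts stay in a compact subset of $(\Lambda_1,\Lambda_2)$. By Lemma 2.1, all preconditioners used in the slow phase are uniformly stable. The delay is not caused by nearly singular solves.

## 3. Examples

### 3.1. The Five-Point Scheme in One Dimension

Let $d=1$, $p=2$, $q=0$ and $v_0=x(1-x)$. This is the initial function of the first example in [Kelley et al., 2020]. Its Rayleigh quotient is $10\in(\pi^2,4\pi^2)$, so Assumption 2.1 holds. By Corollary 2.1, the number of iterations is at least a fixed fraction of the matrix dimension.

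The first step can be computed. Here $T=L/12$, and $Tu_0=\beta\mathbf 1$ is constant on the grid, with $\beta^2\to5/6$. Since $(A\mathbf 1,\mathbf 1)=13/(6h)$ and $|f|_1\lesssim1$, we get $h(Ab,b)\to65/36$. Also
$$(r_0,b)=h^{-2}\big[(Du_0,u_0)+(Du_0,R_0Du_0)\big]=\tfrac1{12}\|Lu_0\|^2+O(h)\to10 .$$
The two-dimensional Ritz problem then gives
$$\lambda_0-\lambda_1=\Big(\frac{720}{13}+o(1)\Big)h,\qquad\text{while}\qquad\delta_0\to10-\pi^2\approx0.13 .$$
The size of the constant indicates that fine meshes are needed to observe the delay for this initial function.

### 3.2. Arbitrary Convergence Histories

The upper bound in Theorem 2.1 uses the structure of the truncation error $D$. Smallness of $A-M$ alone gives no bound below the matrix dimension. Prescribed convergence histories are known for GMRES [Greenbaum et al., 1996] and for the Arnoldi method [Duintjer Tebbens and Meurant, 2012], where the matrix is constructed. In the next theorem both the matrix and the initial vector are given.

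**Theorem 3.1.** *Let $A$ be a real symmetric $n\times n$ matrix with smallest eigenvalues $\lambda^*<\lambda^{**}$. Let $u_0$ be a unit vector with $\lambda^*<\lambda_0=(Au_0,u_0)<\lambda^{**}$. Choose $\epsilon>0$ and any numbers*
$$\lambda_0>\lambda_1>\dots>\lambda_{n-2}>\lambda_{n-1}=\lambda^* .$$
*There is a symmetric $M$, with $A-M$ positive definite and $\|A-M\|\le\epsilon$, for which Algorithm 1 with (1) and $\tau=0$ does not break down and produces exactly these Ritz values.*

*Proof.* We use repeatedly that, by interlacing, a Ritz value below $\lambda^{**}$ is simple and is the smallest one.

**The subspaces.** Start with $V_{n-1}=\mathbb R^n$. Suppose that $k\ge1$ and that $V_{k+1}\ni u_0$ has dimension $k+2$ and smallest Ritz value $\lambda_{k+1}$. The hyperplanes of $V_{k+1}$ that contain $u_0$ form a connected set, on which the smallest Ritz value is continuous.

One such hyperplane contains the lowest Ritz vector of $V_{k+1}$ and gives the value $\lambda_{k+1}$. Another lies in $r_0^\perp$, has $u_0$ as a Ritz vector, and gives $\lambda_0$. So some hyperplane $V_k$ gives $\lambda_k$. Finish with $V_0=\operatorname{span}(u_0)$.

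Let $u_k,r_k$ be the corresponding Ritz vectors and residuals. Then $u_0,\dots,u_k$ is a basis of $V_k$. For $k\le n-2$ the residual $r_k$ is not orthogonal to $V_{k+1}$, since otherwise $\lambda_k$ would be a Ritz value there. Choose $x_k\in V_{k+1}$ with $(r_k,x_k)=1$.

**The preconditioner.** For $k\le n-2$ and a small parameter $\eta\ge0$, we look for
$$z_k=a_kx_k+w_k,\qquad a_k>0,\quad w_k\in V_k\cap u_k^\perp,\qquad t_k=u_k+\eta z_k,$$
such that the matrix $S_{jk}=(t_j,(A-\lambda_k)z_k)$, $0\le j,k\le n-2$, is symmetric.

First let $\eta=0$ and proceed by induction on $k$. The entries $S_{kj}$ with $j<k$ are already fixed, and $S_{kk}=a_k$. The conditions $S_{jk}=S_{kj}$, $j<k$, form a square linear system for $w_k$. This system is nonsingular. Indeed, a solution $w$ of the homogeneous system has $(A-\lambda_k)w\perp V_k$, so it is a multiple of $u_k$ and hence zero. Choose $a_k$ so large that the leading block of $S$ is positive definite, and solve for $w_k$.

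Keep these $a_k$ and let $\eta>0$ be small. The equations for $w_k$ are still linear, and inductively their coefficients tend to those at $\eta=0$. They therefore have solutions that converge as $\eta\to0$.

Put $t_{n-1}=u_{n-1}$ and border $S$ by
$$S_{n-1,k}=S_{k,n-1}=(t_{n-1},(A-\lambda_k)z_k),\qquad k\le n-2,$$
and a fixed, sufficiently large last diagonal entry. For small $\eta$ the bordered matrix is positive definite, and the $t_k$ form a basis that converges to $u_0,\dots,u_{n-1}$. Define $D$ by $(t_j,Dt_k)=\eta S_{jk}$. Then $D$ is symmetric positive definite, $\|D\|=O(\eta)$, and $Dt_k=\eta(A-\lambda_k)z_k$ for $k\le n-2$.

Let $M=A-D$. For small $\eta$ and $k\le n-2$, the matrix $M-\lambda_k$ is nonsingular and
$$(M-\lambda_k)t_k=r_k,\qquad t_k\in V_{k+1}\setminus V_k .$$
So Algorithm 1 generates the subspaces constructed above. ∎

Apply this theorem to the matrices $A$ in (2) under Assumption 2.1, with $\epsilon=e^{-1/h}$ and $\lambda_1,\dots,\lambda_{n-2}\in J$. The proof of Lemma 2.1 applies to the resulting matrices $M$, so they are consistent and stable. Yet $K^h(\tau)=N^d-1$ for every sufficiently small fixed $\tau$ and all small $h$. This is the largest count possible without breakdown.

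## 4. Conclusions

The mesh-independence theorem of Kelley et al. [2020] cannot be extended to the shifted preconditioners (1) on the basis of consistency and stability alone. For the standard pair of difference schemes (2), and initial functions satisfying Assumption 2.1, the iteration count has exact order $1/h$. For general consistent and stable preconditioners it can be one less than the matrix dimension.

The $1/h$ law is proved for the Dirichlet problem on a cube, a second-order preconditioner, and exact solves. We have not determined the count for preconditioners of higher order, or for initial functions whose Laplacian vanishes on the boundary.
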